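# When Do More Positive and Unlabeled Data Never Hurt? Label Calibration and a Sharp Cover–Hart Bound Under an Unknown Class Prior

Claude

*Autonomous unpublished manuscript*

***Abstract*—Guarantees for positive and unlabeled learning (PU learning) are usually upper bounds that shrink with the sample sizes. They do not show that the risk itself shrinks. We study when it can be made to do so, for independent positive and unlabeled samples, an unknown class prior, and randomized classifiers. First, every rule that is Bayes consistent on all irreducible problems is badly nonmonotone. For any $\pi<1/2$, there is a problem with prior $\pi$ and a margin between the classes on which more data raise its expected risk from about $\pi$ to about $1-\pi$. Second, a rule that is monotone and consistent on all margin problems with prior at most $\bar\pi$ exists if and only if $\bar\pi<1$. Any such rule obeys a label calibration inequality: on every atomless problem with prior at most $\bar\pi$, its expected fraction of positive predictions is at least the prior. Third, we build such a rule around an arbitrary base learner. It is monotone on every problem. On irreducible problems with prior at most $\bar\pi$ and Bayes risk $R^*$, its limiting risk is at most $2R^*(1-R^*)$. No such rule can improve this bound for any $R^*<\min(\bar\pi,1/2)$.**

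***Index Terms*—Class prior, label calibration, large margin, monotone learning, positive and unlabeled learning (PU learning).**

## I. Introduction

Positive and unlabeled learning (PU learning) builds a binary classifier without any labeled negative example. It suits tasks such as fraud screening, where some positive cases are confirmed and the rest are never checked. Data keep accumulating in such tasks, and a user expects that retraining on more of them will not make the classifier worse.

Formally, a *problem* consists of class distributions $P$ and $N$ on $\mathbb R^d$ and a prior $\pi\in(0,1)$. Its marginal is $U=\pi P+(1-\pi)N$, and its posterior is $\eta=\pi\,dP/dU$. A *rule* receives $p$ independent examples from $P$ and $u$ independent examples from $U$, and is not told $\pi$. It returns, measurably and possibly at random, a *classifier* $h:\mathbb R^d\to[0,1]$, where $h(\mathbf x)$ is the probability of predicting $+1$.

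We write $R_{p,u}$ for the expected misclassification risk of the rule, $M_{p,u}$ for its expected fraction of positive predictions under $U$, and $R^*$ for the Bayes risk. We also use the following terms.

- A rule is *monotone* on a problem if $R_{p,u}$ is nonincreasing in both $p$ and $u$. It is *Bayes consistent* on the problem if $R_{n,n}\to R^*$.
- A *margin problem* is one in which $P$ and $N$ have disjoint compact supports.
- A problem is *irreducible* if $\operatorname{ess\,sup}\eta=1$. This is the usual condition that makes $\pi$ identifiable [6], and margin problems satisfy it.
- A problem is *atomless* if $U$ has no atoms.

The large-margin label-calibrated SVM (LLSVM) of Gong *et al.* [1] rests on two ideas. The classes form clusters with a margin between them, and a constraint on the mean predicted label moves the boundary away from the all-positive solution. Its authors prove a generalization bound of order $1/\sqrt p+1/\sqrt u$ and read it as evidence that both kinds of data help. However, a decreasing bound does not imply a decreasing risk. We ask whether any PU rule can fulfill this promise literally. Borrowing a word from [2], we call a rule **$\bar\pi$-smart** if, on every margin problem with $\pi\le\bar\pi$, it is monotone and its risk tends to zero.

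In supervised classification, monotonicity costs nothing in the limit [3], [4]. We show that PU learning is different, and that label calibration describes the difference.

1. *Bayes consistency excludes monotonicity.* A rule that is Bayes consistent on irreducible problems cannot be even eventually monotone on all of them. This remains true if the prior is known to lie in an arbitrarily short open interval (Theorem 10).
2. *Monotonicity forces calibration.* There is no $1$-smart rule. Every $\bar\pi$-smart rule has $M_{p,u}\ge\pi$ on all atomless problems with $\pi\le\bar\pi$. As a result, its worst-case risk over irreducible problems with $\pi\le\bar\pi$ and a given $R^*<\min(\bar\pi,1/2)$ is at least $2R^*(1-R^*)$ (Theorem 7).
3. *Calibration suffices.* For every $\bar\pi<1$, we construct a $\bar\pi$-smart rule that is monotone on all problems (Theorem 1). On irreducible problems with $\pi\le\bar\pi$, its limiting risk is at most $2R^*(1-R^*)$ (Theorem 4).

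Thus the curve that Cover and Hart [5] found for the nearest neighbor rule is also the price of monotonicity in PU learning.

## II. Related Work

Many PU methods rewrite the risk in terms of $P$, $U$, and $\pi$, and then minimize an empirical version [7]. Niu *et al.* [8] compare PU and supervised learning through the resulting error bounds, and Mansouri and Ben-David [9] give finite-sample bounds with an unknown prior. Constraints on the predicted class proportion were used for transductive SVMs in [10] and for PU learning in [1]. These works do not establish monotonicity of the risk.

Another line estimates the prior. Blanchard *et al.* [6] minimize a padded ratio of empirical masses, and Garg *et al.* [11] develop a practical version. Our estimator (5) is of this kind. It is also known that distribution-free confidence statements about the prior are possible on one side only [6], a phenomenon studied for other functionals by Donoho [12]. Our lower bounds turn this indistinguishability into a constraint on entire learning curves.

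Monotonicity was raised by Devroye *et al.* [2], who conjectured that no universally consistent supervised rule is monotone, and was later studied in [13] and [14]. Pestov [3] disproved the conjecture, and Bousquet *et al.* [4] showed that every supervised classification algorithm can be made monotone. We take three ideas from [4]: updating at geometrically spaced sample sizes, demanding a significant improvement on held-out data, and paying for rare mistakes with a small deliberate gain.

The construction in [4] estimates the risk from labeled examples. Without the prior, the PU risk cannot be estimated uniformly over problems. Theorem 10 shows that this obstacle is real: the analogue of the conjecture in [2] is true in PU learning.

## III. Proposed Method

### A. Model

For a classifier $h$ and $s\in[0,1]$, put
$$M(h)=\int h\,dU,\qquad T(h)=\int h\,dP,$$
$$\theta(h)=T(h)-M(h),\qquad L_s(h)=M(h)+2s(1-T(h)).$$
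As in [7], the risk is
$$R(h)=\pi[1-T(h)]+[M(h)-\pi T(h)]=L_\pi(h)-\pi=\pi+\int(1-2\eta)h\,dU. \tag{1}$$
Both brackets are nonnegative. Hence
$$0\le M(h)-\pi T(h)\le R(h),\qquad |M(h)-\pi|\le R(h). \tag{2}$$

Our target is the *label-calibrated risk*
$$R_{\rm cal}=\inf\{R(h):M(h)=\pi\}.$$
The constraint says that the mean predicted label equals the value $t=2\pi-1$ used in [1]. The classifier $h=\eta$ is feasible, and $R^*=\int\min(\eta,1-\eta)\,dU$. As in [5], Jensen's inequality gives
$$R_{\rm cal}\le 2\int\eta(1-\eta)\,dU\le 2R^*(1-R^*). \tag{3}$$

Fix $\bar\pi\in(0,1)$. The rule works in stages $k=1,2,\ldots$, with
$$\epsilon_k=(1-\bar\pi)2^{-k-5},\qquad n_k=\lceil 6\epsilon_k^{-2}\ln(1/\epsilon_k)\rceil. \tag{4}$$
Note that $\epsilon_k\le1/64$, $n_k\le\epsilon_k^{-3}$, and $e^{-2n_k\epsilon_k^2}\le\epsilon_k^{12}$.

The rule chooses among candidate sets $\mathcal H_1\subseteq\mathcal H_2\subseteq\cdots$. Each $\mathcal H_k$ contains the constants $0$ and $1$ and has at most $1/\epsilon_k$ members. It may be produced in any way from the first $p_k$ positive and $u_k$ unlabeled examples of a separate training sample, where $p_k$ and $u_k$ are fixed nondecreasing sequences. For instance, it may contain LLSVM classifiers with several choices of the tradeoff parameters.

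The first $k$ stages also consume at most $S_k=\sum_{j\le k}(2n_j+2)$ fresh examples of each kind. Given $(p,u)$, we run up to the last stage $k$ with $p_k+S_k\le p$ and $u_k+S_k\le u$, and return its output $F_k$. If there is no such stage, we return $F_0$.

### B. Estimation of the Calibration Level

At stage $k$, write $\epsilon=\epsilon_k$. Let $\hat M,\hat T,\hat\theta,\hat L_s$ be the empirical quantities on $n_k$ fresh examples of each kind. Set
$$s_k=\min\Big\{1,\ \min_{h\in\mathcal H_k,\ \hat T(h)>0}\frac{\hat M(h)+20\epsilon}{\hat T(h)}\Big\},\qquad m_k=\min\{s_k,\ \bar\pi+20\epsilon\}. \tag{5}$$
The proposal $c_k$ is the empirically best classifier at level $m_k$, pulled slightly into the interior of $[0,1]$:
$$h_k^*\in\arg\max\{\hat T(h):h\in\operatorname{conv}\mathcal H_k,\ \hat M(h)=m_k\},\qquad c_k=2\epsilon+(1-4\epsilon)h_k^*. \tag{6}$$

### C. Updating the Classifier

A held-out comparison sometimes accepts a harmful proposal. Two devices pay for this event without knowledge of $\pi$. Each uses its own fresh examples.

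*Drift.* Draw $h$ uniformly from $\mathcal H_k$, two positive examples $X_1^+,X_2^+$, and one unlabeled example $X$. Put
$$g_k(\mathbf x)=\big(h(X_1^+)-h(X)\big)\big(h(\mathbf x)-h(X_2^+)\big). \tag{7}$$
Adding a small multiple of $g_k$ yields an expected gain proportional to $\theta(h)^2$, whatever the prior is.

*Gate.* Let $\hat h_k$ maximize $|\hat\theta|$ over $\mathcal H_k$. For each of $n_k$ fresh pairs $(X^+,X)$, draw a sign $Z\in\{\pm1\}$ with mean $\hat h_k(X^+)-\hat h_k(X)$. Let $\bar Z$ be the average of these signs, and put
$$\Gamma_k=\mathbf 1\{|\bar Z|\ge2\epsilon\}-\tau_k, \tag{8}$$
where $\tau_k$ is the probability of the same event for fair signs. The subtraction makes the mean of $\Gamma_k$ vanish to second order at $\theta=0$, which is where the gain from the drift vanishes.

The rule maintains a baseline $b_k$ and an incumbent $f_k$.

---

**Algorithm 1: Monotone label-calibrated rule**

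Initialize $b_0=f_0=F_0\equiv(1+\bar\pi)/2$. At stage $k$, with $\epsilon=\epsilon_k$:

1. Compute $s_k$, $m_k$, and $c_k$ by (5) and (6).
2. Set $e_k=f_{k-1}$ if $\hat M(f_{k-1})\ge m_k+4\epsilon$, and $e_k=b_{k-1}$ otherwise.
3. If $|\hat\theta(\hat h_k)|<6\epsilon$, the stage is *idle*. Set $\tilde f_k=b_{k-1}$.
4. Otherwise the stage is *active*. Set $\tilde f_k=c_k$ if $\hat L_{s_k}(c_k)\le\hat L_{s_k}(e_k)-6\epsilon$, and $\tilde f_k=e_k$ if not.
5. Set $b_k=b_{k-1}+\epsilon g_k$ and $f_k=\tilde f_k+\epsilon g_k$.
6. Output $F_k=b_k+\Gamma_k(f_k-b_k)$.

---

All these functions are classifiers. Indeed, $|g_j|\le1$ and $\sum_{i\ge j}\epsilon_i=2\epsilon_j$, so
$$\bar\pi+30\epsilon_1\le b_k\le1-30\epsilon_1. \tag{9}$$
Each $f_k$ equals either $b_k$ or $c_j+\sum_{i=j}^k\epsilon_ig_i$ for some $j$, and $2\epsilon_j\le c_j\le1-2\epsilon_j$. Finally, $\tau_k\le2\epsilon_k^{12}$ by Hoeffding's inequality. Thus $F_k$ is either a convex combination of $b_k$ and $f_k$, or within $\epsilon_1$ of $b_k$.

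## IV. Theoretical Analyses

### A. Computational Complexity

Stage $k$ evaluates at most $1/\epsilon_k$ candidates on $O(n_k)$ points and solves the linear program (6), which has two equality constraints. All maintained classifiers are linear combinations of candidates. Apart from training the candidates, the rule therefore uses a number of arithmetic operations and candidate evaluations that is polynomial in $\min(p,u)$.

### B. Monotonicity

**Theorem 1:** For any candidate sets as in Section III-A, Algorithm 1 is monotone on every problem, including those with $\pi>\bar\pi$.

We first prepare two lemmas. Condition on the training sample, so that the candidate sets are fixed, and define
$$\Theta_k=\max_{h\in\mathcal H_k}|\theta(h)|,\qquad D_k=R(b_k)-R(f_k).$$
Since $R$ is affine, $D_k=R(b_{k-1})-R(\tilde f_k)$. Also, $|D_k|\le1$, and $D_k=0$ at an idle stage.

Let $E_k$ be the event that $|\hat M-M|\le\epsilon_k$ and $|\hat T-T|\le\epsilon_k$ on $\mathcal H_k\cup\{f_{k-1},b_{k-1}\}$. These bounds extend to $\operatorname{conv}\mathcal H_k$, which contains $c_k$. They imply $|\hat\theta-\theta|\le2\epsilon_k$ and $|\hat L_s-L_s|\le3\epsilon_k$. By Hoeffding's inequality,
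$$\Pr(E_k^c)\le4(\epsilon_k^{-1}+2)\epsilon_k^{12}\le5\epsilon_k^{11}. \tag{10}$$
We regard stage $0$ as idle and $E_0$ as certain.

**Lemma 2:** On $E_k$ we have $s_k\ge\pi$. On $E_{k-1}\cap E_k$ we have $D_k\ge D_{k-1}$.

*Proof:* Write $\epsilon=\epsilon_k$. By (2), every candidate satisfies
$$\hat M(h)+20\epsilon\ge\pi T(h)+19\epsilon\ge\pi\hat T(h).$$
This proves the first claim. Now assume $E_{k-1}\cap E_k$.

*The level decreases.* For $k\ge2$, we show that
$$m_k\le m_{k-1}-14\epsilon. \tag{11}$$
This is clear if $m_{k-1}=\bar\pi+40\epsilon$. Otherwise $m_{k-1}=s_{k-1}<1$, and some $h\in\mathcal H_{k-1}$ satisfies $\hat M'(h)+40\epsilon=m_{k-1}\hat T'(h)$, where primes refer to stage $k-1$. Estimates from the two stages differ by at most $3\epsilon$, so
$$\hat M(h)+20\epsilon\le m_{k-1}\hat T(h)-14\epsilon\le(m_{k-1}-14\epsilon)\hat T(h).$$
This forces $\hat T(h)>0$ and gives (11).

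*The incumbent passes Step 2.* By (9), the baseline always satisfies the inequality tested in Step 2. This settles $k=1$.

For $k\ge2$, each possible choice of $\tilde f_{k-1}$ has empirical mass at least $m_{k-1}-2\epsilon_{k-1}$. Allowing for estimation error and drift, we get
$$M(f_{k-1})\ge m_{k-1}-4\epsilon_{k-1}=m_{k-1}-8\epsilon.$$
By (11), $\hat M(f_{k-1})\ge m_k+5\epsilon$. Hence $e_k=f_{k-1}$.

*Activity persists.* If stage $k-1$ is active, then $|\theta(\hat h_{k-1})|\ge4\epsilon_{k-1}=8\epsilon$, so stage $k$ is active. Therefore, if stage $k$ is idle, then $D_k=D_{k-1}=0$.

*Accepted proposals are safe.* Suppose stage $k$ is active. If $c_k$ is rejected, then $D_k=D_{k-1}$. If it is accepted, then
$$L_{s_k}(c_k)\le L_{s_k}(f_{k-1}),\qquad M(c_k)\le m_k+3\epsilon\le M(f_{k-1}).$$
Since $\pi\le s_k$, the functional
$$L_\pi=(1-\pi/s_k)M+(\pi/s_k)L_{s_k}$$
is a convex combination of these two. Thus $R(c_k)\le R(f_{k-1})$, which means $D_k\ge D_{k-1}$. ∎

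**Lemma 3:** The drift satisfies
$$\mathbb ER(b_k)\le\mathbb ER(b_{k-1})-\epsilon_k^2\Theta_k^2.$$
Let $\phi_k$ be the conditional mean of $\Gamma_k$ given everything except the gate's own examples and signs. Then $|\phi_k|\le\epsilon_k^{-6}\Theta_k^2$. If $|\theta(\hat h_k)|\ge4\epsilon_k$, then $|1-\phi_k|\le3\epsilon_k^{12}$.

*Proof:* Given $h$ in (7), independence yields $\mathbb EM(g_k)=-\theta(h)^2$ and $\mathbb ET(g_k)=0$. By (1), adding $\epsilon_kg_k$ changes the expected risk by $-\epsilon_k\theta(h)^2$. A maximizer of $|\theta|$ is drawn with probability at least $\epsilon_k$, which proves the first claim.

Given $\hat h_k$, the signs in (8) are independent with mean $\theta=\theta(\hat h_k)$. Thus $\phi_k$ is an even polynomial in $\theta$ that vanishes at $0$. Its second derivative is a sum of $n_k(n_k-1)$ mixed partial derivatives of the multilinear extension of an indicator. Each has absolute value at most $1/2$. Hence
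$$|\phi_k|\le n_k^2\theta^2\le\epsilon_k^{-6}\Theta_k^2.$$
If $|\theta|\ge4\epsilon_k$, Hoeffding's inequality gives $\Pr(|\bar Z|<2\epsilon_k)\le\epsilon_k^{12}$. Together with $\tau_k\le2\epsilon_k^{12}$, this proves the last claim. ∎

*Proof of Theorem 1:* The last completed stage is nondecreasing in $p$ and $u$. It therefore suffices to show $\mathbb ER(F_k)\le\mathbb ER(F_{k-1})$. With $\phi_0=0$,
$$\mathbb ER(F_j)=\mathbb ER(b_j)-\mathbb E[\phi_jD_j].$$

Write $\epsilon=\epsilon_k$ and $\Theta=\Theta_k$, and let $j\in\{k-1,k\}$. The candidate sets are nested, so $|\phi_jD_j|\le\epsilon^{-6}\Theta^2$ always. On $E_j$, either $D_j=0$, or the stage is active and $4\epsilon_j\le|\theta(\hat h_j)|\le\Theta$. In both cases, Lemma 3 gives
$$|\phi_jD_j-D_j|\le(2\epsilon)^{10}\Theta^2.$$

Use Lemma 2 on $E_{k-1}\cap E_k$, and (10) on its complement. Since $\epsilon\le1/64$,
$$\mathbb E[\phi_kD_k-\phi_{k-1}D_{k-1}]\ge-\Theta^2\big[2(2\epsilon)^{10}+20(2\epsilon)^{11}\epsilon^{-6}\big]\ge-\epsilon^2\Theta^2.$$
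By Lemma 3, the drift gains at least this amount. Averaging over the training sample completes the proof. ∎

### C. Risk Bounds

Let $\mathcal D$ be the countable family of classifiers that take rational values on finitely many dyadic cubes and vanish elsewhere. For every $U$, this family is dense in $L^1(U)$ among classifiers.

**Theorem 4:** Assume $\pi\le\bar\pi<1$, and let $\kappa=\min(\pi,1-\pi)$.

(a) For every $k\ge1$,
$$\mathbb ER(F_k)\le\frac4\kappa\,\mathbb E\min_{h\in\mathcal H_k}R(h)+194\epsilon_k.$$

(b) Suppose that the problem is irreducible and that $\mathcal H_k$ contains the first $k$ members of a fixed enumeration of $\mathcal D$. Then
$$\lim_{p,u\to\infty}R_{p,u}\le R_{\rm cal}\le2R^*(1-R^*).$$

Both parts follow from one comparison.

**Lemma 5:** Assume $\pi\le\bar\pi$. If $E_k$ holds and stage $k$ is active, then every $h\in\mathcal H_k$ satisfies
$$R(f_k)\le R(h)+|M(h)-\pi|+3(s_k-\pi)+60\epsilon_k. \tag{12}$$

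*Proof:* Drop the index $k$ from $s$, $m$, and $\epsilon$. By Lemma 2, $\pi\le m\le s$. We move $h$ to empirical mass $m$.

If $\hat M(h)\le m$, mix $h$ with the constant $1$. This raises $\hat L_s$ by at most $m-\hat M(h)$.

If $\hat M(h)>m$, multiply $h$ by $m/\hat M(h)$. By (5), $s\hat T(h)\le\hat M(h)+20\epsilon$, so $\hat L_s$ changes by
$$(\hat M(h)-m)\Big(\frac{2s\hat T(h)}{\hat M(h)}-1\Big)\le\hat M(h)-m+40\epsilon.$$

The resulting classifier is feasible in (6). Hence
$$\hat L_s(h_k^*)\le\hat L_s(h)+|\hat M(h)-m|+40\epsilon.$$
Passing from $h_k^*$ to $c_k$ costs at most $6\epsilon$, and Step 4 costs at most another $6\epsilon$. Replacing the estimates by their true values gives
$$L_s(\tilde f_k)\le L_s(h)+|M(h)-m|+59\epsilon.$$
Now use $L_\pi\le L_s\le L_\pi+2(s-\pi)$, $0\le m-\pi\le s-\pi$, and $R(f_k)\le R(\tilde f_k)+\epsilon$. ∎

*Proof of Theorem 4:* On $E_k$ at an active stage, Lemma 3 shows that the mean of $R(F_k)$ over the gate is at most $R(f_k)+\epsilon_k$. The event $E_k^c$ contributes at most $\epsilon_k$ to the expected risk.

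(a) Fix the candidates, and let $h$ be the best one, with risk $r$. If $r>\kappa/3$, then $4r/\kappa>1$ and there is nothing to prove. Otherwise $T(h)\ge2/3$ and $\int h\,dN\le1/3$, so
$$\theta(h)=(1-\pi)\Big(T(h)-\int h\,dN\Big)\ge\frac{1-\pi}3\ge8\epsilon_k.$$
On $E_k$, the stage is therefore active, and $\hat T(h)\ge1/2$. By (2) and (5), $s_k-\pi\le2(r+22\epsilon_k)$. Substituting into (12) and adding the two contributions above gives $8r+194\epsilon_k$. Finally, $8\le4/\kappa$.

(b) Let $0<\delta<1-\pi$. By irreducibility, indicators of sets on which $\eta$ is close to $1$ have $M/T$ close to $\pi$. The functionals $M$, $T$, and $R$ are continuous in $L^1(U)$. Hence there are $h_1,h_2\in\mathcal D$ with $T(h_1)>0$ and
$$M(h_1)<(\pi+\delta)T(h_1),\qquad R(h_2)+|M(h_2)-\pi|<R_{\rm cal}+\delta.$$
In particular, $\theta(h_1)>0$. For all large $k$, the event $E_k$ thus implies that the stage is active and $s_k\le\pi+\delta$. Applying (12) to $h_2$ bounds the limit by $R_{\rm cal}+4\delta$. Let $\delta\to0$ and use (3). ∎

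**Corollary 6:** Fix $\bar\pi<1$ and any base PU learner, and let $A_\ell$ be its output on $\ell$ examples of each kind. There is a $\bar\pi$-smart rule that is monotone on every problem and satisfies Theorem 4(b). Moreover, if $\pi\le\bar\pi$ and $n=\min(p,u)\ge2S_1$, then
$$R_{p,u}\le\frac4\kappa\,\mathbb ER(A_\ell)+O\Big(\sqrt{\frac{\ln n}{n}}\Big)\quad\text{for some }\ell\in(n/12,\,n/2].$$

*Proof:* Take $p_k=u_k=S_k$. Let $\mathcal H_k$ consist of $0$, $1$, the first $k$ members of $\mathcal D$, and $A_{S_1},\ldots,A_{S_k}$. From (4), $S_{k+1}\le6S_k$. The last completed stage has $2S_k\le n<2S_{k+1}$, so $\ell=S_k$ lies in the stated range and $\epsilon_k=O(\sqrt{\ln n/n})$. Apply Theorems 1 and 4. Margin problems are irreducible with $R^*=0$, so the rule is $\bar\pi$-smart. ∎

For example, suppose that $\|\mathbf x\|\le1$ and that some unit vector $\boldsymbol\omega^*$ satisfies $y\,\boldsymbol\omega^{*\top}\mathbf x\ge\rho$ almost surely, where $\rho$ is known. Let the base learner minimize $\hat L_1$ over the classifiers $(1+\boldsymbol\omega^\top\mathbf x/\rho)/2$, clipped to $[0,1]$, with $\|\boldsymbol\omega\|\le1$.

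For $K$-Lipschitz functions of such linear scores, the expected one-sided uniform deviation on $\ell$ examples is at most $2K/\sqrt\ell$ [15]. Here $K=1/(2\rho)$. Since $R\le L_1-\pi$, and $L_1=\pi$ at $\boldsymbol\omega^*$, we get $\mathbb ER(A_\ell)\le3/(\rho\sqrt\ell)$. Corollary 6 then gives a monotone learning curve with
$$R_{p,u}=O\Big(\frac1{\kappa\rho\sqrt n}+\sqrt{\frac{\ln n}n}\Big).$$

### D. Necessity of Label Calibration

**Theorem 7:** Let $\bar\pi\in(0,1]$, and consider any $\bar\pi$-smart rule.

(a) On every atomless problem with $\pi\le\bar\pi$, the quantity $M_{p,u}$ is nonincreasing in $p$ and $u$, and $M_{p,u}\ge\pi$.

(b) Necessarily $\bar\pi<1$.

(c) If a problem as in (a) has $U(\eta>1/2)\le\pi$, then $R_{p,u}\ge R_{\rm cal}$ for all $p,u$.

(d) Let $0<r<\min(\bar\pi,1/2)$ and $\delta>0$. There is an irreducible problem, not depending on the rule, with $\pi\le\bar\pi$ and $R^*=r$, on which
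$$R_{p,u}\ge2r(1-r)-\delta\quad\text{for all }p,u.$$

(e) Suppose also that $\limsup_n R_{n,n}\le2R^*(1-R^*)$ on all irreducible problems with prior at most $\bar\pi$. Take any such problem with $\pi<1/2$, and any $\delta>0$. Then there is a problem with the same distribution of $\eta$ on which $R_{p,u}\ge R_{\rm cal}-\delta$ for all $p,u$.

The proof rests on the fact that overlapping classes are limits of finely interleaved separated classes. For a fixed marginal $U$, identify a problem with its posterior. We say that $\eta_j\to\eta$ *weakly* if $\int g\eta_j\,dU\to\int g\eta\,dU$ for all $g\in L^1(U)$.

**Lemma 8:** For a fixed rule, marginal, and pair $(p,u)$, the quantities $M_{p,u}$ and $R_{p,u}$ are weakly continuous functions of $\eta$.

*Proof:* Let $G(\mathbf x_1,\ldots,\mathbf x_p,\mathbf x)$ be the prediction at $\mathbf x$ given the positive sample, averaged over the unlabeled sample and the rule's randomness. This function does not depend on $\eta$. With $\pi=\int\eta\,dU$,
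$$M_{p,u}=\pi^{-p}\int G\prod_{i=1}^p\eta(\mathbf x_i)\,dU^{p+1}.$$
By (1), $R_{p,u}-\pi$ is the same expression with the extra factor $1-2\eta(\mathbf x)$.

If $G$ is replaced by a product of functions of single variables, these integrals converge along any weakly convergent sequence of posteriors. Linear combinations of such products are dense in $L^1(U^{p+1})$, and all the other factors are bounded by $1$. The claim follows. ∎

**Lemma 9:** Let $U$ be atomless. Every function $\eta:\mathbb R^d\to[0,1]$ is a weak limit of indicators with the same integral. Moreover, for any rule, any problem with marginal $U$, and finitely many pairs $(p,u)$, the values $M_{p,u}$ and $R_{p,u}$ can be approximated arbitrarily well by those of an atomless margin problem with the same prior.

*Proof:* In each dyadic cube $C$ of side $2^{-j}$, choose a subset of mass $\int_C\eta\,dU$. Let $A_j$ be the union of these subsets. If $g$ is a finite linear combination of indicators of dyadic cubes, then $\int_{A_j}g\,dU=\int g\eta\,dU$ for all large $j$. Such $g$ are dense in $L^1(U)$, so $\mathbf 1_{A_j}\to\eta$ weakly.

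By Lemma 8, it remains to approximate a problem with posterior $\mathbf 1_A$. Condition its two class distributions on compact subsets of $A$ and $A^c$ that carry almost all their mass, and keep the prior. This gives an atomless margin problem. The joint law of a fixed-size sample and a labeled test point changes arbitrarily little in total variation. ∎

*Proof of Theorem 7:* (a) By Lemma 9, monotonicity passes from margin problems to all atomless problems with prior at most $\bar\pi$.

Fix such a problem. For $0<\lambda\le1$, the posterior $\lambda\eta$ defines a problem with the same $P$ and $U$, and with prior $\lambda\pi$. The rule sees the same data on all these problems. By (1), its risk differs from $M_{p,u}$ by at most $\lambda\pi$. Letting $\lambda\to0$ shows that $M_{p,u}$ is nonincreasing.

On an atomless margin problem with $\pi\le\bar\pi$, consistency and (2) give $M_{p,u}\to\pi$. Hence $M_{p,u}\ge\pi$ at every sample size. Lemma 9 transfers this inequality to all atomless problems with the same prior.

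(b) Suppose $\bar\pi=1$. Let $U$ be uniform on a segment, identified with $[0,1]$, and let $\eta\equiv\pi$. Then $P=U$ for every $\pi<1$, so (a) forces $M_{p,u}=1$. Thus the rule predicts $+1$ for $U^{p+u+1}$-almost every sample and test point.

By absolute continuity, it also does so when the classes are uniform on $[0,1/3]$ and $[2/3,1]$. This contradicts consistency on that margin problem.

(c) Both $M$ and $R$ are affine, so $M_{p,u}$ and $R_{p,u}$ are the values of the averaged classifier. The function $m\mapsto\inf\{R(h):M(h)=m\}$ is convex and is minimized at $U(\eta>1/2)$. It is therefore nondecreasing on $[\pi,1]$. Apply (a).

(d) Let $U$ be uniform on $[0,1]$. For small $a>0$, put $\eta=1$ on $[0,a]$ and $\eta=v:=r/(1-a)<1/2$ elsewhere. This problem is irreducible, with $R^*=r$ and $\pi=a+r\le\bar\pi$.

By (a), the averaged classifier has integral at least $r$ over $(a,1]$. Each unit of that integral adds $1-2v$ to the risk. Hence
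$$R_{p,u}\ge r+r(1-2v)=2r(1-v),$$
which tends to $2r(1-r)$ as $a\to0$.

(e) Replacing $h$ by $\mathbb E[h\mid\eta]$ preserves $M$ and $R$. Thus $R_{\rm cal}$ depends only on the distribution of $\eta$. Let $Q$ be a nonincreasing function on $[0,1]$ with that distribution, and let $U$ be uniform.

Define $\bar\eta=Q$ on $[0,a]$, and let $\bar\eta$ equal the average of $Q$ over $(a,1]$ on that interval. This average is at most $\pi$. The problem $\bar\eta$ is irreducible with prior $\pi$, and on it (1) gives
$$R(h)\ge\pi+(1-2\pi)M(h)-2a.$$
Its Bayes risk is at most $\pi<1/2$. By hypothesis, $R_{n,n}\le2\pi(1-\pi)+a$ for some $n$. For that $n$,
$$M_{n,n}\le\pi+\frac{3a}{1-2\pi}.$$

Now replace the constant on $(a,1]$ by $j$ compressed copies of $Q|_{(a,1]}$. The resulting posteriors have the required distribution and converge weakly to $\bar\eta$. By Lemma 8, one of them has $M_{n,n}\le\pi+4a/(1-2\pi)$. Choose $a$ so that this is at most $\pi+\delta$.

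By (a), this problem has $\pi\le M_{p,u}\le\pi+\delta$ for all $p,u\ge n$. Scaling the averaged classifier down to mass $\pi$ changes its risk by at most $\delta$, so $R_{p,u}\ge R_{\rm cal}-\delta$. Monotonicity extends this bound to all $p,u$. ∎

Part (a) says that the mean predicted label of a smart rule can only decrease, and can never cross the calibration value $t=2\pi-1$. Parts (c)–(e) show that the appearance of $R_{\rm cal}$ in Theorem 4 is not an artifact of our algorithm.

### E. Incompatibility With Bayes Consistency

**Theorem 10:** Fix an atomless marginal $U$.

(a) Suppose a rule is Bayes consistent on all irreducible problems with marginal $U$. For any $\pi\in(0,1/2)$, $\delta>0$, and $n_0$, there are a margin problem with prior $\pi$ and sizes $n'>n\ge n_0$ such that
$$R_{n,n}\le\pi+\delta,\qquad R_{n',n'}\ge1-\pi-\delta.$$

(b) Suppose only that the rule is Bayes consistent on the irreducible problems with marginal $U$ and prior in a nonempty open interval $I\subseteq(0,1)$. Then one of these problems has $R^*=0$ and $R_{n+1,n+1}>R_{n,n}$ for infinitely many $n$.

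Both parts use a construction that makes the rule change its decision on a set which is in fact mostly negative.

**Lemma 11:** Let $A$ and $B$ be disjoint sets of positive mass, let $0<\zeta<1/2$, and put
$$\eta_1=\mathbf 1_A+(\tfrac12-\zeta)\mathbf 1_B.$$
Suppose a rule is Bayes consistent on all irreducible problems with marginal $U$ and the same prior as $\eta_1$. For any $\lambda\in(0,1]$, $\delta>0$, and $n_0$, there are a set $B'\subseteq B$ with $U(B')=U(B)\frac{1-2\zeta}{1+2\zeta}$ and sizes $n'>n\ge n_0$ with the following property. On the problem $\lambda\eta_2$, where $\eta_2=\mathbf 1_A+(\frac12+\zeta)\mathbf 1_{B'}$,
$$R_{n,n}\le R(\mathbf 1_A)+\delta,\qquad R_{n',n'}\ge R(\mathbf 1_{A\cup B'})-\delta.$$

*Proof:* Since $|2\eta_1-1|\ge2\zeta$, consistency implies that the averaged classifier on $\eta_1$ converges to $\mathbf 1_A$ in $L^1(U)$. The same holds on $\lambda\eta_1$, which generates the same data. Choose $n\ge n_0$ such that the risk on $\lambda\eta_1$ is within $\delta/2$ of that of $\mathbf 1_A$.

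By the construction in Lemma 9, applied inside $B$, we can choose $B'$ so that $\eta_2$ is arbitrarily close to $\eta_1$ in the weak sense. The classifier $\mathbf 1_A$ has the same risk on $\lambda\eta_1$ and $\lambda\eta_2$. Lemma 8 thus gives the first inequality.

The problem $\eta_2$ is irreducible and has the same prior as $\eta_1$. On $\eta_2$, and hence on $\lambda\eta_2$, the averaged classifier converges to $\mathbf 1_{A\cup B'}$. This gives the second inequality for large $n'$. ∎

*Proof of Theorem 10:* (a) Take $U(A)=\zeta$ and $B=A^c$. As $\zeta\to0$, the prior of $\eta_1$ tends to $1/2$. For small $\zeta$, we can therefore choose $\lambda<1$ so that $\lambda\eta_2$ has prior $\pi$. On this problem,
$$R(\mathbf 1_A)\le\pi+\zeta,\qquad R(\mathbf 1_{A\cup B'})\ge1-\pi-4\zeta.$$
Apply Lemma 11 and then Lemma 9, with sufficiently small errors.

(b) The measurable $[0,1]$-valued functions form a compact metrizable space under weak convergence. Those with prior in $I$ form an open subset, which is a Baire space.

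The indicators are dense in this space by Lemma 9. They form a countable intersection of open sets, because $\int\eta(1-\eta)\,dU$ is weakly upper semicontinuous. By Lemma 8, the set
$$O_j=\{\eta:R_{n+1,n+1}>R_{n,n}\text{ for some }n\ge j\}$$
is open. We show that it is dense.

Any nonempty open set contains an indicator $\mathbf 1_A$. Choose $B\subseteq A^c$ of small positive mass and $\lambda<1$ close to $1$. Then all the functions $\eta_1$ and $\lambda\eta_2$ in Lemma 11 lie in this open set. Choose $\zeta$ with $\lambda(1+2\zeta)<1$. On $\lambda\eta_2$,
$$R(\mathbf 1_{A\cup B'})-R(\mathbf 1_A)=U(B)\frac{1-2\zeta}{1+2\zeta}\big(1-\lambda(1+2\zeta)\big)>0.$$
Apply Lemma 11 with $n_0=j$ and with $\delta$ equal to one third of this difference. It gives $R_{n',n'}>R_{n,n}$, so $\lambda\eta_2\in O_j$.

By Baire's theorem, some indicator lies in every $O_j$. It is an irreducible problem with $R^*=0$. ∎

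## V. Two Toy Problems

The price of monotonicity can be computed exactly in simple cases. Let $\bar\pi=0.9$.

First, take two Gaussian classes with distinct means, a common covariance, and equal priors, like the toy data of [1]. The problem is irreducible, and by symmetry the Bayes classifier has $M=1/2=\pi$. Thus $R_{\rm cal}=R^*$, and the risk of the rule in Corollary 6 decreases to the Bayes risk.

Second, take an atomless problem with $\eta=1$ on a set of mass $0.1$ and $\eta=0.1$ elsewhere. This models a group of obvious positives together with others that resemble negatives. Here $\pi=0.19$, $R^*=0.09$, and $R_{\rm cal}=0.162$. By Theorem 7(c), every $\bar\pi$-smart rule has risk at least $0.162$ at every sample size. By Theorem 4(b), our rule converges to exactly this value.

## VI. Conclusion

With an unknown prior, no PU rule is both monotone and Bayes consistent on all irreducible problems. Monotonicity can be combined with consistency on all margin problems of prior at most $\bar\pi$ exactly when $\bar\pi<1$. The combination forces a label calibration inequality. For $R^*<\min(\bar\pi,1/2)$, the best worst-case limiting risk it allows on irreducible problems is $2R^*(1-R^*)$.

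These results concern expected risk and an unbiased positive sample. Our rule is randomized and updates only at geometrically spaced sample sizes. It can wrap LLSVM, but we do not claim that LLSVM itself is monotone. Theorem 10(b) shows that some price remains when the prior is confined to a short interval, and determining that price exactly is open.
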